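# Sign reversal in transfer learning of regression models from datasets with changing covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The updated ridge estimator of van Wieringen and Binder refits a regression model on each new dataset while shrinking every coefficient towards its latest estimate. It is meant for datasets whose covariates overlap only partly, but its theory assumes that they coincide. We study how much of that theory can survive partial overlap. Covariates are centered and normal, and the recorded sets are drawn from a fixed schedule, independently of each other and of the data. The penalties are any nonrandom sequence that would give consistency on complete data.

A coefficient can then be positive in every submodel while its estimator has a negative limit. If some covariate is always recorded, such reversals are excluded precisely when the covariates are recorded pairwise independently. If two are always recorded, we bound the worst-case standardized distance from the limit for one of them to the range of its submodel effects. The upper and lower bounds are free of the dimension and differ by a factor of at most $8/\pi_{\min}$, where $\pi_{\min}$ is the smallest recording probability. The exact value is found when two covariates are intermittent, and when all intermittent covariates are recorded together.

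For totally positive populations we characterize all schedules that keep the limit nonnegative. The proof also determines the Hadamard dual of the inverse M-matrices. In logistic regression, with two covariates always recorded and non-normal covariates allowed, one intermittent covariate suffices for a reversal.

**Keywords:** Extreme bounds; Inverse M-matrix; Missing covariates; Pairwise independence; Targeted ridge penalty; Updating.

## 1 Introduction

Long-running studies rarely record the same covariates in every batch of data. Van Wieringen and Binder (2020) propose to learn a regression model from such batches by targeted ridge estimation. When a covariate is absent, its latest estimate is kept until the covariate returns. They mention costly covariates that are measured in only part of the studies, and they value the stable signs that the procedure yields in their application. Their theorems on unbiasedness and consistency, however, concern a fixed set of covariates.

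We ask how far such guarantees can be extended to changing covariates. Consistency is too much to expect, since a batch that omits a confounder estimates a different effect. A much weaker guarantee seems natural. The effects of a covariate under all possible adjustment sets span an interval, its *extreme bounds* (cf. Leamer, 1983). Every batch fits one of these submodels, so one expects the updated estimator to settle inside that interval, or at least to have the sign on which all submodels agree.

Earlier work gives part of the answer.

- The limit of the updating turns out to be that of least squares after zero imputation, whose bias is well known (Jones, 1996). Ayme et al. (2023) identify this limit as a generalized ridge solution and bound its prediction risk, also under dependent missingness.
- Leamer and Chamberlain (1976) show that a ridge solution with a diagonal penalty is an average of submodel fits. Combined with the previous result, this gives the expected guarantee under independent recording.
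- Reversals are known to arise when fits are averaged with matrix weights (Chamberlain and Leamer, 1976; recently Yan et al., 2026), and when covariates are added to a model (recently Hu and Yang, 2026).

These results do not say which recording schedules can push an estimate beyond all submodels of a single population, or how far.

Here both questions are addressed, for independently drawn covariate sets and nonrandom penalties. Pairwise independent recording is shown to be necessary for the preservation of signs as soon as one covariate is always recorded. With two such covariates, a lower bound on the worst-case overshoot is proven for every schedule, together with an upper bound and two exact evaluations. A criterion for arbitrary schedules is then derived for totally positive populations. Next, the logistic model and penalties that depend on the recorded set are treated. Finally, the results are compared with those for standard alternatives and illustrated on four covariates. All proofs are in the Supplementary Material.

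## 2 Methods

### 2.1 Model and penalty structure

A *population* is the law of $(X,Y)$, where $X\sim\mathcal N(0,\Sigma)$ is $p$-dimensional, $\Sigma\succ0$, and $Y=X^\top\beta+\varepsilon$. The error $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, and $\sigma>0$. Write $c=\Sigma\beta$. For $A\subseteq\{1,\dots,p\}$, the coefficient vector of submodel $A$ is $\beta^A=\Sigma_{AA}^{-1}c_A$, padded with zeros.

A *schedule* is the law of the random set $S$ of recorded covariates. Put

$$\pi_j=\Pr(j\in S),\qquad \Pi_{jk}=\Pr(j,k\in S),\qquad \Gamma=\Pi-\pi\pi^\top,\qquad D_\pi=\operatorname{diag}(\pi).$$

We require $\pi_{\min}=\min_j\pi_j>0$. Covariate $j$ is *permanent* if $\pi_j=1$ and *intermittent* otherwise. These covariates form the sets $\mathcal P$ and $\mathcal M$, respectively. The schedule is *pairwise independent* if $\Gamma$ is diagonal.

Study $t$ supplies a response vector $\mathbf Y_t$ and the columns $S_t$ of its design matrix. Let $\tilde{\mathbf X}_t$ be that matrix with zeros in the other columns. The updated ridge estimator with element-wise targets is

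$$\hat\beta_t=(\tilde{\mathbf X}_t^\top\tilde{\mathbf X}_t+\lambda_tI)^{-1}(\tilde{\mathbf X}_t^\top\mathbf Y_t+\lambda_t\hat\beta_{t-1}).\tag{1}$$

Indeed, (1) performs targeted ridge regression on the recorded covariates and leaves the other coefficients unchanged. Throughout, $\circ$ is the entrywise (Hadamard) product, and matrix norms are spectral norms.

### 2.2 Updating the linear regression model

The results of this section use the following assumption.

> ***A1.linear.*** Each study consists of $n$ observations from one population. The sets $S_t$ follow one schedule. All observations and all sets are mutually independent. The penalties $\lambda_t>0$ and the initial target $\hat\beta_0$ are nonrandom.

The first theorem identifies the limit. It is a standard stochastic approximation result (cf. Toulis and Airoldi, 2017).

**Theorem 1.** (Limit of the updated ridge linear regression estimator)
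*Assume A1.linear. If*

$$\lambda_t\to\infty\qquad\text{and}\qquad\textstyle\sum_t\lambda_t^{-1}=\infty,\tag{2}$$

*then $\hat\beta_t$ converges in mean square to*

$$b=(\Pi\circ\Sigma)^{-1}D_\pi c.\tag{3}$$

*If all covariates are permanent, then $b=\beta$. If in addition $\hat\beta_0\ne\beta$, then (2) is also necessary for consistency.*

A statement about $b$ therefore covers every nonrandom penalty sequence that is consistent on complete data. Note that a lower bound on the penalties, as in Theorem 3 of van Wieringen and Binder (2020), does not by itself imply (2).

A schedule *preserves signs* if the following holds in every population and for every $j$: whenever $\beta_j^A>0$ for all $A\ni j$, also $b_j>0$.

**Theorem 2.** (Preservation of signs)
*Assume A1.linear. Every pairwise independent schedule preserves signs. A schedule with at least one permanent covariate preserves signs only if it is pairwise independent.*

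To measure the size of a failure, let covariate 1 be permanent. Its extreme bounds are

$$\mathcal I=\Big[\min_{A\ni1}\beta_1^A,\ \max_{A\ni1}\beta_1^A\Big].$$

Distances are measured in the unit $\omega\geq0$ given by

$$\omega^2=\big[(\Sigma^{-1})_{11}-(\Sigma_{\mathcal{PP}}^{-1})_{11}\big]\,\big[\operatorname{Var}(Y\mid X_{\mathcal P})-\operatorname{Var}(Y\mid X)\big].$$

This is the usual omitted-variable bound (e.g. Cinelli and Hazlett, 2020): dropping all intermittent covariates changes $\beta_1$ by at most $\omega$. If $\omega=0$, then $b_1=\beta_1$. The *worst-case overshoot* of the schedule is

$$\Omega=\sup\ \operatorname{dist}(b_1,\mathcal I)/\omega,$$

where the supremum is over all populations with $\omega>0$. It counts only the error that no choice of adjustment set can explain.

Let $R$ be the correlation matrix of the indicators $1\{j\in S\}$, $j\in\mathcal M$. Denote its smallest and largest eigenvalues by $\alpha$ and $\bar\alpha$, and set

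$$\rho=\frac{\sqrt{\bar\alpha}-\sqrt\alpha}{\sqrt{\bar\alpha}+\sqrt\alpha}.$$

**Theorem 3.** (Worst-case overshoot)
*Assume A1.linear. Let covariates 1 and 2 be permanent, and let $\mathcal M\neq\emptyset$. Then*

$$\frac{\pi_{\min}}{16}\min\{1,\|R-I\|\}\ \le\ \Omega\ \le\ \frac\rho2\ \le\ \frac12\min\{1,\|R-I\|\}.$$

*Moreover, if $R\ne I$, then for every $\delta>0$ and $z\in\mathbb R$ there is a population with $\mathcal I\subseteq[1-\delta,1+\delta]$ and $b_1=z$.*

Weak dependence thus accumulates. With $m\ge2$ intermittent covariates, a common recording correlation of $1/(m-1)$ already gives $\Omega\ge\pi_{\min}/16$. The last assertion shows that near agreement of all $2^{p-1}$ adjusted effects places no restriction on the limit.

**Theorem 4.** (Exact worst-case overshoot)
*Assume A1.linear, and let covariates 1 and 2 be permanent.*

*(i) If $\mathcal M=\{3,4\}$ and $r=R_{34}$, then*

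$$\Omega=\frac{\sqrt{\pi_3\pi_4}}{2}\cdot\frac{|r|}{1+\sqrt{1-r^2}}.$$

*(ii) Let $|\mathcal M|\ge2$. If all intermittent covariates are recorded with probability $\theta$, and otherwise none is, then $\Omega=\theta/2$.*

No quadratic penalty on the intermittent coefficients can overshoot by more than $\omega/2$ (see Supplementary Material II). By (ii), updating approaches this ceiling as $\theta\to1$. Making incomplete studies rare therefore gives no protection that is uniform over populations. The extremal populations involve nearly collinear covariates, but Section 4 shows that a reversal does not require this.

Without a permanent covariate, dependent schedules may preserve signs. An example is the schedule that records a single covariate per study. We obtain a criterion for all schedules within an important class of populations.

An *inverse M-matrix* is a nonsingular, entrywise nonnegative matrix whose inverse has nonpositive off-diagonal entries. A population is *totally positive* if the covariance matrix of $(X,Y)$ is an inverse M-matrix. In such a population $\beta^A\ge0$ for every $A$, so adjustment never reverses an effect (Karlin and Rinott, 1983).

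For sequences of distinct covariates, define $h(j)=1$ and

$$h(j_1,\dots,j_m)=1-\sum_{l=2}^m\Pr(j_l\in S\mid j_1\in S)\,h(j_l,\dots,j_m).\tag{4}$$

This is a renewal equation. Under independent recording, $h(j_1,\dots,j_m)$ is the probability that none of $j_2,\dots,j_m$ is recorded. In general it can be negative.

**Theorem 5.** (Totally positive populations)
*Assume A1.linear, with an arbitrary schedule. Then $b\ge0$ in every totally positive population if and only if $h(j_1,\dots,j_m)\ge0$ for every sequence of distinct covariates.*

For example, recording a uniformly chosen set of $k$ out of $p\ge2$ covariates passes the test, because then $h(j_1,\dots,j_m)=[(p-k)/(p-1)]^{m-1}$. In contrast, let 1 and 2 be permanent and let $j\neq k$ be intermittent. Then (4) gives

$$h(j,2,k)=-\Gamma_{jk}/\pi_j,\qquad h(1,j,2,k)=\Gamma_{jk}.$$

With two permanent covariates, pairwise independence is thus necessary even for totally positive populations.

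The proof of Theorem 5 also answers a question about matrices. The Hadamard product of two inverse M-matrices need not be an inverse M-matrix (Wang, Zhang and Zhang, 2000; see the survey of Johnson and Smith, 2011). The multipliers that preserve the class form its *Hadamard dual*. We know of no earlier characterization of it in general order.

**Corollary.** (Hadamard dual of the inverse M-matrices)
*For a real square matrix $C$, not necessarily symmetric, the following are equivalent.*

*(a) $C\circ G$ is an inverse M-matrix for every inverse M-matrix $G$ of the same order.*

*(b) The $2\times2$ principal minors of $C$ are nonnegative, and after every simultaneous permutation of rows and columns the upper triangular part of $C$, including the diagonal, is an inverse M-matrix.*

### 2.3 Updating the logistic regression model

Let $\mu(z)=1/(1+e^{-z})$, and let $L_t$ be minus the logistic loglikelihood of study $t$, computed with $\tilde{\mathbf X}_t$. The update $\hat\beta_t$ now minimizes $L_t(\xi)+\frac12\lambda_t\|\xi-\hat\beta_{t-1}\|^2$ over $\xi$. The vector $\beta^A$ maximizes the expected loglikelihood of submodel $A$.

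> ***A2.logistic.*** Assumption A1.linear holds with two changes. In the population, $X$ is centered with a finite, nonsingular covariance matrix but need not be normal, and $Y$ is binary with $\Pr(Y=1\mid X)=\mu(X^\top\beta)$. The penalties satisfy $\sum_t\lambda_t^{-1}=\infty$ and $\sum_t\lambda_t^{-2}<\infty$.

**Theorem 6.** (Sign reversal of the updated ridge logistic regression estimator)
*Assume A2.logistic. Then $\hat\beta_t$ converges almost surely to the unique minimizer $b$ of $\mathbb EL_t$. For every schedule in which covariates 1 and 2 are permanent and some covariate is intermittent, there is a population with $\beta_1^A>0$ for all $A\ni1$ and $b_1<0$.*

The positive half of Theorem 2 thus has no counterpart for this class of logistic populations.

### 2.4 Choice of the tuning parameter

One may try to avoid reversals by penalizing incomplete studies more heavily. Take nonrandom weights $w(S)\ge0$ and use the penalty $\lambda_t/w(S_t)$, skipping the study if its weight is zero. The *reweighted schedule* has probabilities proportional to $w(S)\Pr(S)$. We require that it still records every covariate with positive probability.

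**Theorem 7.** (Penalties that depend on the recorded covariates)
*Assume A1.linear and (2). The weighted estimator converges in mean square to the limit (3) of the reweighted schedule. For that schedule the following hold.*

*(i) Let covariates 1 and 2 be permanent. If there are $m\ge1$ intermittent covariates and at most $m$ sets of positive probability, then $\Omega\ge\pi_{\min}/16$.*

*(ii) Let some covariate be permanent, and let the sets of the original schedule be nested. Then signs are preserved if and only if each of these sets that lacks two or more covariates has weight zero.*

With nested covariate sets, the only remedy of this kind is to discard data. If the schedule can be designed, a classical orthogonal design suffices (cf. Plackett and Burman, 1946). Choose the least $d$ with $2^d>m$, and label the intermittent covariates by distinct nonzero vectors in $\{0,1\}^d$. For each study, draw a vector uniformly from $\{0,1\}^d$ and record the covariates whose label has an even inner product with it. This schedule is pairwise independent, records each intermittent covariate with probability $1/2$, and uses at most $2m$ sets.

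## 3 Comparisons

### 3.1 Regular ridge regression

Put $K=D_\pi^{-1}\Gamma D_\pi^{-1}$ and $g=D_\pi b$. Then (3) is equivalent to

$$(\Sigma+K\circ\Sigma)\,g=c,\tag{5}$$

which is the identity behind Proposition 3.1 of Ayme et al. (2023). The penalties $\lambda_t$ have disappeared, but the schedule has introduced a penalty matrix $K\circ\Sigma$ of its own.

A regular ridge penalty is diagonal and so yields an average of submodels. The penalty in (5) is diagonal in every population only if the schedule is pairwise independent. Theorems 3 and 4 measure the effect of its off-diagonal part on an individual coefficient.

### 3.2 Pooled analysis

Suppose that all studies are pooled and that missing values are replaced by the covariate mean, which is zero. By the law of large numbers, the least squares estimator converges to (3). Adding missingness indicators does not change this limit, because the response and the imputed covariates have mean zero given $S$. Theorems 2–5 therefore also apply to mean imputation and to the missing-indicator method.

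Song et al. (2021) study the latter method for one incomplete binary covariate. They write its limit as a weighted average of the crude and adjusted relative risks, and conclude that there is no bias if the covariate is not a confounder. In our linear model, the analogous conclusion holds for a permanent exposure and one incomplete covariate. The next section shows that it fails for two.

## 4 Application

Let $Z_1,\dots,Z_4$ be independent standard normal variables, and set

$$X_2=Z_2,\quad X_1=X_2+Z_1,\quad X_3=X_1+Z_3,\quad X_4=X_2+Z_4,$$

$$Y=X_1+33(X_2-X_4)+\varepsilon.$$

No correlation between two covariates exceeds $0.82$. Since $Y=X_1-33Z_4+\varepsilon$, the effect of $X_1$ equals 1 in every submodel that contains $X_2$ or omits $X_4$. In the two remaining submodels it equals 12, because $\mathbb E(X_2\mid X_1,X_3,X_4)=(X_1+X_4)/3$. Hence $\mathcal I=[1,12]$.

Let $X_1$ and $X_2$ be permanent. Record each of $X_3$ and $X_4$ with probability $1/2$, with recording correlation $r$. Formula (8) of the Supplementary Material gives

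$$b_1=1+\begin{pmatrix}-1&0\end{pmatrix}\begin{pmatrix}4&r\\r&3\end{pmatrix}^{-1}\begin{pmatrix}0\\-33\end{pmatrix}=1-\frac{33r}{12-r^2}.$$

| Recording of $X_3$ and $X_4$ | $r$ | Limit $b_1$ |
|---|---|---|
| both or neither | $1$ | $-2$ |
| independently | $0$ | $1$ |
| exactly one of the two | $-1$ | $4$ |

The three schedules have the same expected cost. Under the first, every study fits either $\{1,2\}$ or $\{1,2,3,4\}$, and the effect of $X_1$ is exactly $+1$ in both models. The updated estimator nevertheless converges to $b=(-2,12,6,-24)^\top$.

## 5 Conclusion

With changing covariates, the updated ridge estimator can converge to a sign that no submodel supports. In the linear model with a permanent covariate, pairwise independent recording is exactly the condition that excludes this. With two permanent covariates and recording probabilities bounded away from zero, the worst-case overshoot has order $\min\{1,\|R-I\|\}$. A sign that is stable over the updates is therefore not in itself evidence about the direction of an effect.

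The results are worst-case and asymptotic. They concern independently drawn covariate sets and penalties that do not depend on the observed values, so cross-validated penalties are not covered. Two problems remain open: the exact value of $\Omega$ for a general schedule, and a criterion for the preservation of signs when neither a permanent covariate nor total positivity is assumed.

## Supplementary Material I: Convergence

Let $L$ be convex and differentiable, and let $\xi^+$ minimize $L+\frac\lambda2\|\cdot-\xi\|^2$. Strong convexity of this objective and convexity of $L$ give, for any $b$,

$$L(b)+\tfrac\lambda2\|b-\xi\|^2-\tfrac\lambda2\|b-\xi^+\|^2\ \ge\ L(\xi^+)+\tfrac\lambda2\|\xi^+-\xi\|^2\ \ge\ L(\xi)-\tfrac1{2\lambda}\|\nabla L(\xi)\|^2.$$

Hence

$$\|\xi^+-b\|^2\le\|\xi-b\|^2-2\lambda^{-1}[L(\xi)-L(b)]+\lambda^{-2}\|\nabla L(\xi)\|^2.\tag{6}$$

**Proof of Theorem 1.** Take $L_t(\xi)=\frac12\|\mathbf Y_t-\tilde{\mathbf X}_t\xi\|^2$. By the Schur product theorem, $\Pi\circ\Sigma\succeq\lambda_{\min}(\Sigma)D_\pi\succ0$. For nonrandom $\xi$ and a constant $C_0$,

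$$\mathbb E[L_t(\xi)-L_t(b)]=\tfrac n2(\xi-b)^\top(\Pi\circ\Sigma)(\xi-b),\qquad \mathbb E\|\nabla L_t(\xi)\|^2\le C_0(1+\|\xi-b\|^2).$$

Study $t$ is independent of $\hat\beta_{t-1}$. By (6), the numbers $a_t=\mathbb E\|\hat\beta_t-b\|^2$ are finite, and there are $C_1,C_2>0$ with

$$a_t\le(1-C_1/\lambda_t)a_{t-1}+C_2/\lambda_t^2$$

for all large $t$. For each $\delta>0$ it follows that eventually $(a_t-\delta)_+\le(1-C_1/\lambda_t)(a_{t-1}-\delta)_+$. Since $\sum_t\lambda_t^{-1}=\infty$, we obtain $a_t\to0$.

For necessity, let all covariates be permanent. Let $d_t$ be the largest singular value of the design matrix $\mathbf X_t$. Its law does not depend on $t$.

Suppose first that $\lambda_t\le\bar\lambda$ along a subsequence. Condition on $\mathbf X_t$ and the earlier studies. The component of $\hat\beta_t$ along the top right singular vector is then normal, with standard deviation at least $\sigma d_t/(d_t^2+\bar\lambda)$. This excludes consistency.

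Suppose next that $\sum_t\lambda_t^{-1}<\infty$. Then $U=\sum_td_t^2/\lambda_t$ has finite mean. Given all designs, $\hat\beta_t-\beta$ is normal. Its mean is obtained by applying the matrices $(I+\mathbf X_s^\top\mathbf X_s/\lambda_s)^{-1}$, $s\le t$, to $\hat\beta_0-\beta$, and so has norm at least $e^{-U}\|\hat\beta_0-\beta\|>0$. A normal vector is at least as long as its mean with probability at least $1/2$. This again excludes consistency. ∎

## Supplementary Material II: Signs and overshoot

### Preliminaries

**Lemma 1.** (Leamer and Chamberlain, 1976) *For diagonal $D\succeq0$,*

$$(\Sigma+D)^{-1}c=\sum_Aw_A\beta^A,\qquad w_A=\frac{\det\Sigma_{AA}\prod_{k\notin A}D_{kk}}{\det(\Sigma+D)}.$$

*The weights sum to one. In particular, if $D_{11}=0$, the first coordinate lies in $\mathcal I$.*

*Proof.* Apply Cramer's rule and expand both determinants in the entries of $D$. For coordinate $j$, the numerator is $\sum_{A\ni j}\beta_j^A\det\Sigma_{AA}\prod_{k\notin A}D_{kk}$. The denominator is $\sum_A\det\Sigma_{AA}\prod_{k\notin A}D_{kk}$. ∎

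Now let $1\in\mathcal P$ and $\mathcal M\ne\emptyset$. The matrix $K$ vanishes outside its $\mathcal M\times\mathcal M$ block, which we also denote by $K$. Define

$$B=\Sigma_{\mathcal{PP}}^{-1}\Sigma_{\mathcal{PM}},\quad V=\Sigma_{\mathcal{MM}}-\Sigma_{\mathcal{MP}}B,\quad u=-B^\top e_1,\quad v=c_{\mathcal M}-B^\top c_{\mathcal P}.$$

The residual of $X_{\mathcal M}$ after regression on $X_{\mathcal P}$ has covariance matrix $V$, and its covariance with $Y$ is $v$. For $\Lambda\succeq0$ supported on the $\mathcal M\times\mathcal M$ block, block inversion gives

$$(\Sigma+\Lambda)^{-1}=\begin{pmatrix}\Sigma_{\mathcal{PP}}^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-B\\I\end{pmatrix}(V+\Lambda)^{-1}\begin{pmatrix}-B^\top&I\end{pmatrix}.\tag{7}$$

Write $F(H)=\beta_1^{\mathcal P}+u^\top Hv$. By (7), the first coordinate of $(\Sigma+\Lambda)^{-1}c$ is $F((V+\Lambda)^{-1})$. Together with (5), formula (7) yields

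$$b_1=F(H_*),\qquad g_{\mathcal M}=H_*v,\qquad\text{where }H_*=(V+K\circ\Sigma_{\mathcal{MM}})^{-1}.\tag{8}$$

Taking $\Lambda=0$, in the full model and in the submodel $\mathcal P\cup J$ with $J\subseteq\mathcal M$, gives

$$\omega^2=(u^\top V^{-1}u)(v^\top V^{-1}v),\qquad\beta_1^{\mathcal P\cup J}=\beta_1^{\mathcal P}+u_J^\top V_{JJ}^{-1}v_J.\tag{9}$$

Part (a) of the next lemma is the ellipsoid bound of Leamer (1982).

**Lemma 2.** *(a) Let $H_-\preceq H\preceq H_+$ and $\Delta=H_+-H_-$. Then*

$$\big|F(H)-\tfrac12[F(H_+)+F(H_-)]\big|\le\tfrac12\sqrt{(u^\top\Delta u)(v^\top\Delta v)}.$$

*(b) Let $G\succ0$, $N\succeq0$ and $D=\operatorname{diag}(K_{kk}N_{kk})$. Put $H_+=(G+\alpha D)^{-1}$ and $H_-=(G+\bar\alpha D)^{-1}$. Then $H_-\preceq(G+K\circ N)^{-1}\preceq H_+$ and $\Delta\preceq\rho G^{-1}$.*

*Proof.* (a) The matrix $H-\frac12(H_++H_-)$ lies between $-\Delta/2$ and $\Delta/2$. It therefore equals $\frac12\Delta^{1/2}O\Delta^{1/2}$ with $\|O\|\le1$. Apply the Cauchy–Schwarz inequality.

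(b) We have $\alpha\operatorname{diag}(K)\preceq K\preceq\bar\alpha\operatorname{diag}(K)$. The Schur product theorem gives $\alpha D\preceq K\circ N\preceq\bar\alpha D$, which proves the first claim. For the second, diagonalize $G^{-1/2}DG^{-1/2}$ and use, for $x\ge0$,

$$\frac1{1+\alpha x}-\frac1{1+\bar\alpha x}=\frac{(\bar\alpha-\alpha)x}{1+(\alpha+\bar\alpha)x+\alpha\bar\alpha x^2}\le\rho.\tag{10}$$

This holds because $1+\alpha\bar\alpha x^2\ge2\sqrt{\alpha\bar\alpha}\,x$. ∎

The bound (10) is attained at $x=(\alpha\bar\alpha)^{-1/2}$, or approached as $x\to\infty$ if $\alpha=0$.

Part (a) also has the following consequence for $0\le\theta\le1$:

$$0\preceq H\preceq\theta V^{-1}\quad\Longrightarrow\quad\operatorname{dist}(F(H),\mathcal I)\le\theta\omega/2.\tag{11}$$

Indeed, $F(\frac\theta2V^{-1})$ lies between $\beta_1^{\mathcal P}$ and $\beta_1$. The case $\theta=1$ is the ceiling mentioned after Theorem 4.

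In the constructions below, the $Z_j$ are independent standard normal variables. Every covariate that is not specified is $X_j=Z_j$, with $\beta_j=0$. Such covariates affect neither $\omega$ nor the other coordinates of $b$ and $\beta^A$.

### Proof of Theorem 2

If the schedule is pairwise independent, then $K\circ\Sigma$ is diagonal. By (5) and Lemma 1, $\pi_jb_j=\sum_{A\ni j}w_A\beta_j^A$. The full model has positive weight, so signs are preserved.

Conversely, let covariate 1 be permanent, and let $\Gamma_{jk}\ne0$ for some $j\ne k$. Then $j$ and $k$ are intermittent. With $\varsigma=\operatorname{sign}\Gamma_{jk}$, take

$$X_1=Z_1,\quad X_j=Z_1+Z_j,\quad X_k=Z_1+Z_k,\quad Y=\gamma X_j+Z_1+\varsigma Z_k+\varepsilon.$$

For $A\ni j$, the coefficient $\beta_j^A$ equals

- $\gamma$ if $1\in A$;
- $\gamma+1/2$ if $A$ contains neither 1 nor $k$;
- $\gamma+(1-\varsigma)/3$ if $A$ contains $k$ but not 1.

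All these values are positive when $\gamma>0$. At $\gamma=0$ we have $V=I$ and $v=\varsigma e_k$, so (8) gives

$$g_j=-\frac{|K_{jk}|}{(1+2K_{jj})(1+2K_{kk})-K_{jk}^2}<0.$$

By continuity, $b_j<0$ for small $\gamma>0$. ∎

### Proof of Theorem 3

*Upper bound.* Apply Lemma 2(b) with $G=V$ and $N=\Sigma_{\mathcal{MM}}$. By (7) and Lemma 1, both $F(H_+)$ and $F(H_-)$ lie in $\mathcal I$. Lemma 2(a) and (9) then give $\operatorname{dist}(b_1,\mathcal I)\le\rho\omega/2$.

Put $\nu=\|R-I\|$. Always $\rho\le1$. If $\nu<1$, then $1-\nu\le\alpha\le\bar\alpha\le1+\nu$, so $\rho\le\nu/(1+\sqrt{1-\nu^2})\le\nu$.

*Construction.* We may assume $\nu>0$. Let $x,y\in\mathbb R^{\mathcal M}$ be unit vectors with disjoint supports. For $a,\eta,s>0$, put $\ell_k=\sqrt{s/(1-\pi_k)}$ for $k\in\mathcal M$, and take

$$X_1=Z_1+aZ_2,\quad X_2=Z_2,\quad X_{\mathcal M}=Z_{\mathcal M}+\ell Z_2-\eta xZ_1,\quad Y=X_1+y^\top Z_{\mathcal M}+\varepsilon.$$

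Here $V=I$, $u=\eta x$, $v=y$, $\beta_1^{\mathcal P}=1$ and $\omega=\eta$.

If $A$ contains 1 and 2, then (9) gives $\beta_1^A=1+\eta\sum_{k\in A\cap\mathcal M}x_ky_k=1$. If $A$ contains 1 but not 2, then

$$\operatorname{Var}(X_1\mid X_{A\setminus\{1\}})\ge\operatorname{Var}(X_1\mid X_{\mathcal M},Z_1)=\frac{a^2}{1+\|\ell\|^2}.$$

The difference $\beta_1^A-1$ is the slope of $y^\top Z_{\mathcal M}$ on the residual of $X_1$ given $X_{A\setminus\{1\}}$. By the Cauchy–Schwarz inequality,

$$|\beta_1^A-1|\le\|y\|\sqrt{1+\|\ell\|^2}\,/\,a.\tag{12}$$

Thus $\mathcal I$ shrinks to $\{1\}$ as $a\to\infty$. On the other hand,

$$b_1=1+\eta\,x^\top\big[I+K\circ(I+\ell\ell^\top+\eta^2xx^\top)\big]^{-1}y\tag{13}$$

does not depend on $a$. With $D_\pi$ restricted to $\mathcal M$, we have

$$I+K\circ I=D_\pi^{-1},\qquad K\circ\ell\ell^\top=sD_\pi^{-1/2}RD_\pi^{-1/2}.$$

Letting first $a\to\infty$ and then $\eta\to0$ yields

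$$\Omega\ge\big|x^\top D_\pi^{1/2}(I+sR)^{-1}D_\pi^{1/2}y\big|.\tag{14}$$

*Choice of $x$, $y$ and $s$.* Put $E=R-I$. We use the standard decoupling by a random partition. For $J\subseteq\mathcal M$, let $E^J$ retain the blocks $E_{JJ^c}$ and $E_{J^cJ}$ and be zero elsewhere. Then $\|E^J\|=\|E_{JJ^c}\|$. Since $E$ has zero diagonal, the average of $E^J$ over all $J$ is $E/2$. Some $J$ therefore satisfies $\|E_{JJ^c}\|\ge\nu/2$.

Choose $s$ such that $\tau=s/(1+s)$ equals $1/(4\max\{1,\nu\})$. Then

$$(I+sR)^{-1}=(1-\tau)(I-\tau E+Q),\qquad Q=\tau^2E^2(I+\tau E)^{-1}.$$

As $\tau\nu\le1/4$, we have $0\preceq Q\preceq(\tau\nu/3)I$. Hence $\|Q_{JJ^c}\|\le\|Q-(\tau\nu/6)I\|\le\tau\nu/6$. The $(J,J^c)$ block of $(I+sR)^{-1}$ therefore has norm at least

$$\tfrac34\big(\tfrac12-\tfrac16\big)\tau\nu=\tfrac1{16}\min\{1,\nu\}.$$

Maximizing (14) over $x$ supported on $J$ and $y$ supported on $J^c$ proves the lower bound.

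*Arbitrary limits.* With these $x$, $y$ and $s$, fix $\eta$ so small that $b_1\ne1$ in (13). Multiply $y$ by the scalar that makes $b_1=z$. Formulas (12) and (13) remain valid, and a large $a$ gives $\mathcal I\subseteq[1-\delta,1+\delta]$. ∎

### Proof of Theorem 4

(i) Here $\alpha=1-|r|$, $\bar\alpha=1+|r|$ and $\rho=|r|/(1+\sqrt{1-r^2})$. Taking $x=e_3$ and $y=e_4$ in (14) gives

$$\Omega\ge\frac{\sqrt{\pi_3\pi_4}}2\Big(\frac1{1+\alpha s}-\frac1{1+\bar\alpha s}\Big).$$

The supremum over $s$ is $\frac12\rho\sqrt{\pi_3\pi_4}$.

For the upper bound, rescale $X_3$ and $X_4$ so that $V$ has unit diagonal. This leaves $b_1$, $\mathcal I$ and $\omega$ unchanged. Put $z=V_{34}$ and $q=\Pi_{34}/(\pi_3\pi_4)=1+K_{34}$. Apply Lemma 2(b) with

$$G=V+K\circ V=\begin{pmatrix}1/\pi_3&qz\\qz&1/\pi_4\end{pmatrix},\qquad N=\Sigma_{\mathcal{MM}}-V\succeq0,$$

so that $(G+K\circ N)^{-1}=H_*$.

We claim that $F(H_+)$ and $F(H_-)$ lie in $\mathcal I$. Each of $H_\pm$ is the inverse of a matrix $G'$ with off-diagonal entry $qz$ and diagonal entries $d_k\ge1/\pi_k\ge q$. Its adjugate is

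$$\operatorname{adj}G'=q(1-z^2)V^{-1}+(d_4-q)e_3e_3^\top+(d_3-q)e_4e_4^\top.$$

The three coefficients are nonnegative. Subtracting their sum from $\det G'$ leaves

$$(d_3-1)(d_4-1)-(1-q)(1-qz^2)\ \ge\ K_{33}K_{44}-(1-q)(1-qz^2).$$

The right side is affine in $z^2$. At $z^2=0$ it equals $\Pr(3\notin S,\,4\notin S)/(\pi_3\pi_4)\ge0$. At $z^2=1$ it equals $\det K\ge0$. Hence $(G')^{-1}$ is a convex combination of $V^{-1}$, $e_3e_3^\top$, $e_4e_4^\top$ and $0$. By (9), $F$ maps each of these four matrices to a submodel effect, which proves the claim.

The interval between $F(H_-)$ and $F(H_+)$ has half-length $\frac12|u^\top\Delta v|$. Lemma 2(a) therefore gives

$$2\operatorname{dist}(b_1,\mathcal I)\le\sqrt{(u^\top\Delta u)(v^\top\Delta v)}-|u^\top\Delta v|\le\sqrt{(u^\top\Delta u)(v^\top\Delta v)-(u^\top\Delta v)^2}.$$

In two dimensions the last expression equals $\sqrt{\det\Delta}\,|\det(u,v)|$. Since $q^2\le1/(\pi_3\pi_4)$, we have $\det G\ge\det V/(\pi_3\pi_4)$, and so

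$$\det\Delta\le\frac{\rho^2}{\det G}\le\frac{\rho^2\pi_3\pi_4}{\det V}.$$

Finally, $\det(u,v)^2/\det V=\omega^2-(u^\top V^{-1}v)^2\le\omega^2$. Thus $\operatorname{dist}(b_1,\mathcal I)\le\frac12\rho\sqrt{\pi_3\pi_4}\,\omega$.

(ii) All entries of $K$ equal $(1-\theta)/\theta$, and $\Sigma_{\mathcal{MM}}\succeq V$. Hence $0\preceq H_*\preceq\theta V^{-1}$, and (11) gives $\Omega\le\theta/2$. For the reverse inequality, make all but two intermittent covariates independent noise and apply (i) with $r=1$. ∎

### Proof of Theorem 7

The weighted update is the update with loss $w(S_t)L_t$ and penalty $\lambda_t$. The expectation of this loss is a positive multiple of the expected loss under the reweighted schedule. The convergence proof of Theorem 1 thus applies.

(i) On at most $m$ sets, the centered functions of $S$ form a space of dimension at most $m-1$. The $m$ centered indicators are therefore linearly dependent. So $R$ is singular, $\|R-I\|\ge1$, and Theorem 3 applies.

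(ii) For nested sets, any two intermittent covariates satisfy $\Pi_{jk}=\min\{\pi_j,\pi_k\}>\pi_j\pi_k$. The reweighted schedule is thus pairwise independent exactly when it has at most one intermittent covariate. This means that its smallest set lacks at most one covariate. Apply Theorem 2. ∎

## Supplementary Material III: Totally positive populations

We use the classical link between inverse M-matrices and Markov chains (see Dellacherie, Martínez and San Martín, 2014). Let $G$ be an inverse M-matrix. The vector $G\mathbf 1$ is positive, and $G^{-1}\operatorname{diag}(G\mathbf 1)$ has unit row sums and nonpositive off-diagonal entries. Dividing each row by its diagonal entry gives $I-Q$, where $Q\ge0$ has row sums below one.

Consider the Markov chain that moves according to $Q$ and is killed with the remaining probability. The matrix $(I-Q)^{-1}$ contains its expected numbers of visits. Dividing each column by its diagonal entry gives hitting probabilities. So, after multiplication on both sides by positive diagonal matrices,

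$$G_{jk}=\Pr(\text{the chain started at }j\text{ ever visits }k),\qquad G_{jj}=1.\tag{15}$$

Such scalings do not affect the conclusions below.

**Lemma 3.** *Let $C$ be a nonnegative matrix with positive diagonal, indexed by $\{0,1,\dots,p\}$. For sequences of distinct nonzero indices, define $h$ recursively by*

$$\sum_{l=1}^mC_{j_1j_l}\,h(j_l,\dots,j_m)=C_{j_10}.\tag{16}$$

*For an inverse M-matrix $G$, put $W=C\circ G$ and consider the system*

$$\sum_{k=1}^pW_{jk}y_k=W_{j0},\qquad j=1,\dots,p.\tag{17}$$

*If $h\ge0$ on all sequences, then (17) has a nonnegative solution for every $G$. If $h$ takes a negative value, then (17) has no nonnegative solution for some symmetric positive definite $G$.*

*Proof.* Suppose $h\ge0$, and let $G$ have the form (15). The continuous map

$$y_j\mapsto\Big(W_{j0}-\sum_{k\ne j,\,k\geq1}W_{jk}y_k\Big)_+\Big/W_{jj}$$

sends the box $\prod_j[0,W_{j0}/W_{jj}]$ into itself. By Brouwer's theorem it has a fixed point $y$. This point satisfies $\sum_kW_{jk}y_k\ge W_{j0}$ for all $j\geq1$, with equality on $A=\{j:y_j>0\}$.

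Fix a nonzero index $s\notin A$. We shall construct numbers $x_k$, $k\in A$, such that

$$\sum_{k\in A}x_kW_{kj}\ge W_{sj}\quad(j\in A),\qquad\sum_{k\in A}x_kW_{k0}\le W_{s0}.\tag{18}$$

These inequalities imply

$$\sum_{j\in A}W_{sj}y_j\le\sum_{k\in A}x_k\sum_{j\in A}W_{kj}y_j=\sum_{k\in A}x_kW_{k0}\le W_{s0}.$$

Equality then holds in row $s$ as well, so $y$ solves (17).

Start the chain at $s$. Let $T_k$ be the time of its first visit to $k$. List the visited elements of $A$ as $k_1,k_2,\dots$, in order of first visit. Put $f_k=0$ if $k$ is never visited, and otherwise define

$$f_{k_i}=\Big(C_{sk_i}-\sum_{l<i}f_{k_l}C_{k_lk_i}\Big)_+\Big/C_{k_ik_i}.$$

The variable $f_k$ is bounded, nonnegative and determined by the path up to time $T_k$. Set $x_k=\mathbb Ef_k$. By the strong Markov property, for every index $j$,

$$\sum_{k\in A}x_kW_{kj}=\mathbb E\,U_j,\qquad U_j=\sum_{k\in A}f_kC_{kj}\,1\{j\text{ is visited at or after }T_k\}.$$

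Note that $U_j=0$ if $j$ is never visited.

Let $j\in A$. If $j$ is visited, say $j=k_i$, then $U_j\ge\sum_{l\le i}f_{k_l}C_{k_lj}\ge C_{sj}$. Hence $\mathbb EU_j\ge C_{sj}G_{sj}$, which is the first part of (18).

Now let $j=0$, and suppose that 0 is visited. The elements of $A$ first reached before the last visit to 0 form an initial segment of $k_1,k_2,\dots$. Let $j_1,\dots,j_m$ be those members of the segment that have $f>0$, in the same order. By the definition of $f$,

$$\sum_{l\le i}f_{j_l}C_{j_lj_i}=C_{sj_i},\qquad i=1,\dots,m.$$

Using (16), then this identity, and then (16) again, we find

$$U_0=\sum_lf_{j_l}\sum_{i\ge l}C_{j_lj_i}h(j_i,\dots,j_m)=\sum_iC_{sj_i}h(j_i,\dots,j_m)=C_{s0}-C_{ss}h(s,j_1,\dots,j_m).$$

Thus $U_0\le C_{s0}$, and $\mathbb EU_0\le C_{s0}G_{s0}$. This is the second part of (18).

Conversely, suppose $h(j_1,\dots,j_m)<0$, and put $j_{m+1}=0$. For $0<\epsilon<1$, let $G_{j_ij_l}=\epsilon^{|i-l|}$, and let $G$ agree with the identity elsewhere. This is the covariance matrix of a first-order autoregression together with independent variables, so it is a positive definite inverse M-matrix. Substitute $y_{j_i}=\epsilon^{m+1-i}z_i$. Rows $j_1,\dots,j_m$ of (17) become

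$$\sum_{l=i}^mC_{j_ij_l}z_l+\sum_{l<i}\epsilon^{2(i-l)}C_{j_ij_l}z_l=C_{j_i0}.$$

At $\epsilon=0$ this system is triangular and nonsingular, with solution $z_i=h(j_i,\dots,j_m)$. For small $\epsilon$ its unique solution therefore has $z_1<0$. ∎

**Proof of Theorem 5.** Let index 0 denote the response, which is always recorded. Let $C$ be $\Pi$ bordered by $C_{j0}=C_{0j}=\pi_j$ and $C_{00}=1$. Let $G$ be the covariance matrix of $(Y,X)$. Then (16) is (4), and (17) has the unique solution $b$. Apply Lemma 3. ∎

**Proof of the Corollary.** For $C\ge0$ with positive diagonal, write $h^i$ for the function (16) with index $i$ in the role of 0. Order the indices arbitrarily, and let $T$ be the upper triangular part of $C$. If $j_1,\dots,j_m,i$ are consecutive in this order, back substitution gives

$$(T^{-1})_{j_1i}=-h^i(j_1,\dots,j_m)/C_{ii}.$$

The condition on triangular parts in (b) is thus equivalent to three requirements: $C\ge0$, the diagonal of $C$ is positive, and $h^i\ge0$ for all $i$.

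Assume (a). Inverse M-matrices have positive principal minors. Taking $G=\mathbf 1\mathbf 1^\top+\delta I$ shows that $C\ge0$ has positive diagonal. Letting $\delta\downarrow0$ shows that its $2\times2$ principal minors are nonnegative. Moreover, if $W=C\circ G$ is an inverse M-matrix, then $y_k=-(W^{-1})_{ki}/(W^{-1})_{ii}$ is a nonnegative solution of (17) with $i$ in the role of 0. Lemma 3 gives $h^i\ge0$.

Assume (b), and let $G$ have the form (15). For distinct $i,j,k$ we have $G_{jk}\ge G_{ji}G_{ik}$ by the Markov property. We also have $C_{jk}C_{ii}\ge C_{ji}C_{ik}$, because $h^k(j,i)\ge0$. For $j\neq i$ we have $G_{ji}G_{ij}<1$ and $C_{ji}C_{ij}\le C_{jj}C_{ii}$. Therefore

$$W_{jk}W_{ii}\ge W_{ji}W_{ik}\quad(j,k\ne i),\qquad\text{with strict inequality if }k=j.\tag{19}$$

By Lemma 3, for each $i$ there is a vector $y^i\ge0$ with $y_i^i=0$ and $W(e_i-y^i)=d_ie_i$, where $d_i=W_{ii}-\sum_kW_{ik}y_k^i$. If $y^i=0$, then $d_i>0$. Otherwise choose $j$ with $y_j^i>0$. Then $W_{ji}=\sum_kW_{jk}y_k^i>0$, and (19) gives

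$$W_{ji}W_{ii}>W_{ji}\sum_kW_{ik}y_k^i.$$

Again $d_i>0$. So $W$ is nonsingular, and its inverse has columns $(e_i-y^i)/d_i$. As $W\ge0$, it is an inverse M-matrix. ∎

## Supplementary Material IV: The logistic model

**Proof of Theorem 6.** *Convergence.* Put $\bar L=\mathbb EL_t$. The covariance matrix of $X$ is nonsingular, $\pi_{\min}>0$, and $0<\Pr(Y=1\mid X)<1$. Hence $\bar L$ is coercive with a positive definite Hessian, and it has a unique minimizer $b$. Also, $\mathbb E\|\nabla L_t(\xi)\|^2$ is bounded uniformly in $\xi$.

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $U_t$ and $A_t$ be nonnegative adapted sequences with $\mathbb E(U_t\mid\mathcal F_{t-1})\le U_{t-1}-A_{t-1}+\epsilon_t$, where the constants $\epsilon_t\geq0$ are summable. Then, almost surely, $U_t$ converges and $\sum_tA_t<\infty$.

By (6), it follows that $\|\hat\beta_t-b\|$ converges and that $\sum_t\lambda_t^{-1}[\bar L(\hat\beta_{t-1})-\bar L(b)]<\infty$. Since $\sum_t\lambda_t^{-1}=\infty$, a subsequence of $\hat\beta_t$ tends to $b$. Hence the whole sequence does.

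*Fits without covariate 1.* Let covariate 3 be intermittent, and put $\theta=\pi_3$. Take $X_j=Z_j$ for $j\ge2$, and for now let $\Pr(Y=1\mid X)=\mu(X_2+X_3)$. Covariates beyond the third are independent centered noise. Their fitted coefficients vanish in every model, so we ignore them.

For $w\in\mathbb R^2$ put $\phi_w=\mu(w_1X_2+w_2X_3)-\frac12$. Gaussian integration by parts gives

$$\mathbb E\big[(X_2,X_3)^\top\phi_w\big]=w\,\mathbb E\mu'(w_1X_2+w_2X_3).\tag{20}$$

By (20) and symmetry, the submodels $\{2\}$ and $\{3\}$ have a common coefficient $\kappa>0$. Let $(a_2,a_3)$ minimize $\bar L$ with the first coefficient fixed at zero. The conditional mean residuals of the submodels $\emptyset$, $\{2\}$, $\{3\}$, and of this last fit averaged over $S$, are

$$r_1=\phi_{(1,1)},\qquad r_2=\phi_{(1,1)}-\phi_{(\kappa,0)},\qquad r_3=\phi_{(1,1)}-\phi_{(0,\kappa)},$$

$$r_4=\phi_{(1,1)}-(1-\theta)\phi_{(a_2,0)}-\theta\phi_{(a_2,a_3)}.$$

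The score equations for $(a_2,a_3)$ are $\mathbb E[X_2r_4]=0$ and $\mathbb E[X_3(\phi_{(1,1)}-\phi_{(a_2,a_3)})]=0$. By (20) they force $a_2,a_3>0$.

Moreover, $(a_2,a_3)\ne(1,1)$. Otherwise the first equation would give $\mathbb E\mu'(X_2)=\mathbb E\mu'(X_2+X_3)$. This is false, because $\mu'$ is even and strictly decreasing on $(0,\infty)$.

Functions $\phi_w$ whose indices are nonzero and distinct up to sign are linearly independent (cf. Sussmann, 1992). To see this, restrict them to a generic line through the origin, along which their derivatives decay at distinct exponential rates. Each $r_i$ involves a function $\phi_w$ that does not occur in its predecessors. Hence $r_1,\dots,r_4$ are linearly independent in $L^2$.

*Construction of covariate 1.* By this independence, there is a linear combination $\psi$ of $r_1,\dots,r_4$ with

$$\mathbb E[\psi r_1]=\mathbb E[\psi r_2]=\mathbb E[\psi r_3]=1,\qquad\mathbb E[\psi r_4]=-1.$$

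It is a bounded, odd function of $(X_2,X_3)$. Put $X_1=\psi+Z_1$. Then $X$ is centered and has a nonsingular covariance matrix.

Add covariate 1 to each of the four fits. At the former optimum, the gradient of the expected loss per observation vanishes, except for its first coordinate $-\mathbb E[\psi r_i]$. By convexity, the new optimal coefficient of $X_1$ has the strict sign of $\mathbb E[\psi r_i]$. It is therefore positive in the submodels $\{1\}$, $\{1,2\}$ and $\{1,3\}$, while $b_1<0$.

Finally, change the response to $\Pr(Y=1\mid X)=\mu(\gamma X_1+X_2+X_3)$. By the implicit function theorem, all minimizers depend continuously on $\gamma$. For small $\gamma>0$ the four strict signs persist, and $\beta_1^{\{1,2,3\}}=\gamma>0$. ∎
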